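# A hereditary class that separates the stable set problem from its bidirected extension, unless FPT = W[1]

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized stable set problem carries the maximum weight stable set problem over to bidirected graphs. For simple and transitive bidirected graphs whose underlying graphs are perfect, triangulated or claw-free, it is known to inherit polynomial solvability from the undirected problem. We show that this inheritance fails in general, unless FPT = W[1]. We construct a hereditary class of $K_{1,4}$-free graphs on which the undirected problem is polynomially solvable for arbitrary weights, whereas a polynomial time algorithm for the generalized problem, even with unit weights, would imply FPT = W[1].

## 1 Introduction

Consider an undirected graph $G=(V,E)$ with rational vertex weights $w$. A set of pairwise nonadjacent vertices is *stable*. The *maximum weight stable set problem* (MWSSP) asks for a stable set $S$ with the largest weight $w(S)=\sum_{i\in S}w_i$:

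$$\text{[MWSSP]}\quad \text{maximize } w\cdot x\quad\text{subject to}\quad x_i+x_j\le 1\ \ ((i,j)\in E),\qquad x\in\{0,1\}^V.$$

Allowing all three kinds of constraints on two 0–1 variables gives weighted 2-satisfiability, or the *generalized stable set problem* (GSSP):

$$\text{[GSSP]}\quad \text{maximize } w\cdot x\quad\text{subject to}\quad
\begin{array}{rl}
x_i+x_j\le 1 & ((i,j)\in P),\\
-x_i-x_j\le -1 & ((i,j)\in N),\\
x_i-x_j\le 0 & ((i,j)\in I),\\
x\in\{0,1\}^V. &
\end{array}$$

An instance is recorded by a *bidirected graph* $G$ on $V$. Each inequality becomes an edge, which carries at each end the sign of the corresponding coefficient. A *solution* of $G$ is a vertex set whose incidence vector is feasible. Forgetting the signs gives the *underlying graph* $\underline G$, and a stable set of $G$ means a stable set of $\underline G$.

We call $G$ *simple* if $\underline G$ has neither loops nor parallel edges. We call it *transitive* if any two edges $(i,j)$ and $(j,k)$ with different signs at $j$ are accompanied by an edge $(i,k)$ having the sign of the first at $i$ and the sign of the second at $k$. A simple and transitive graph is *canonical* if it has no $(-,-)$-edge and every vertex that carries a minus sign also carries a plus sign.

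By a result of Johnson and Padberg [8], every feasible instance reduces to a simple and transitive one. For a class $\mathcal C$ of undirected graphs, the *GSSP over $\mathcal C$* therefore means the GSSP for simple and transitive $G$ with $\underline G\in\mathcal C$. Transitivity matters here. Without it, replacing each inequality $x_i+x_j\le1$ by $x_i\le y$ and $y+x_j\le 1$, with a new variable $y$, would make every instance of the MWSSP bipartite.

Several algorithms for the MWSSP have been extended to the GSSP. The GSSP is polynomially solvable over perfect graphs (see [16, 17]) and over triangulated graphs [14]. Nakamura and Tamura [13] proved the same over claw-free, that is, $K_{1,3}$-free graphs, by extending Minty's algorithm [11] (see also [15]). They also observed that the solutions of a simple and transitive bidirected graph correspond bijectively to its stable sets. Thus the two problems have in effect the same feasible set, and differ only in a term of the objective function, which they call the induced weight. As they point out, however, the known transformations from the GSSP to the MWSSP need not preserve the class of the graph. This raises the following question, where a class is *hereditary* if it is closed under taking induced subgraphs.

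> If the MWSSP is polynomially solvable on a hereditary class $\mathcal C$, is the GSSP polynomially solvable over $\mathcal C$?

We answer it negatively, assuming FPT ≠ W[1]. We construct a hereditary class $\mathcal C$ of graphs without an induced $K_{1,4}$ which has the following properties (Theorem 5.2).

- The MWSSP is polynomially solvable on $\mathcal C$. The algorithm receives only the graph and the weights.
- Unless FPT = W[1], the GSSP over $\mathcal C$ is not polynomially solvable, even for canonical graphs with unit weights.
- The GSSP over $\mathcal C$ can be solved in $n^{O(\log n/\log\log n)}$ arithmetic operations on $n$ vertices. Under the exponential time hypothesis (ETH), it cannot be solved in time $n^{o(\log n/(\log\log n)^2)}$.

By [13], $K_{1,4}$ cannot be replaced by $K_{1,3}$. Some complexity assumption is necessary, since both problems are polynomial if P = NP. We do not prove NP-hardness, and we leave open whether another hereditary class gives a separation of that kind.

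To our knowledge, no separating class was known. The closest negative result we know concerns a different extension of the MWSSP: Milanič, Penev and Trotignon [10] proved NP-hardness for bipartite trigraphs, in which pairs of vertices also carry weights. Our construction uses several known ideas. Its basic relation comes from the cyclic triangle studied in connection with Sperner capacity [2], and our algorithm shrinks its tables in the spirit of representative families [12]. Perfect hash families, sunflowers and the use of inequalities to propagate a value are standard in parameterized complexity; see [3], also for FPT, W[1] and ETH.

## 2 Switches, networks and their solutions

This section defines the class $\mathcal C$. Fix an integer $b\ge2$ and call the elements of $D=\{0,1\}^b$ *values*. For two coordinates $i<j$ and a surjection $g:\{0,1\}^2\to\mathbb Z_3$, we call the map $z\mapsto g(z_i,z_j)$ a *coloring* of $D$. There are 36 such surjections, so we obtain a list of $p=18b(b-1)$ colorings $c_1,\dots,c_p$. Note that $p$ is a multiple of 36.

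**Lemma 2.1.** *For any distinct values $z^0,z^1,z^2$, some coloring $c$ satisfies $c(z^j)=j$ for $j=0,1,2$.*

*Proof.* Take a coordinate in which $z^0$ and $z^1$ differ. There $z^2$ agrees with one of them. Take a second coordinate in which $z^2$ differs from that one. The projections of the three values to these coordinates are distinct, so a suitable $g$ exists. ∎

The *switch* of a coloring $c$ is the following bidirected graph. Its vertices are those of $A=\{a_z\mid z\in D\}$ and $A'=\{a'_z\mid z\in D\}$, and three *hubs* $h_\gamma$ $(\gamma\in\mathbb Z_3)$. The vertices $a_z$ and $a'_z$ have value $z$ and color $c(z)$. The edges are as follows.

- Each of $A$ and $A'$ is a clique of $(+,+)$-edges.
- There is a $(+,+)$-edge between $a_y$ and $a'_z$ unless $y=z$ or $c(z)=c(y)+1$.
- The hub $h_\gamma$ is joined by $(+,+)$-edges to all vertices of color $\gamma$.
- The hub $h_\gamma$ is joined to the vertices of color $\gamma+1$ in $A$ and to those of color $\gamma-1$ in $A'$ by edges having a minus sign at $h_\gamma$ and a plus sign at the other end.

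**Lemma 2.2.** *A switch has the following properties.*

(a) *It is canonical.*

(b) *Each vertex of $A\cup A'$ is adjacent to exactly two hubs. A stable set meeting both $A$ and $A'$ contains no hub. Hence the only stable set with more than two vertices is $\{h_0,h_1,h_2\}$.*

(c) *A vertex set spanning no $(+,+)$-edge has at most four vertices. Those with four vertices are the sets $\{a_z,a'_z\}\cup\{h_\gamma\mid\gamma\ne c(z)\}$, and these are solutions.*

*Proof.* Observe that $a_y$ and $a'_z$ are adjacent whenever $c(z)=c(y)-1$.

(a) Only hubs carry minus signs, and they also carry plus signs because $c$ is surjective. For transitivity at $h_\gamma$, the vertices of color $\gamma+1$ in $A$ and of color $\gamma-1$ in $A'$ must be joined by $(+,+)$-edges to all vertices of color $\gamma$. This holds within each clique, and it holds across the cliques by the observation.

(b) The non-neighbors of $h_\gamma$ in $A$ are the vertices of color $\gamma-1$, and those in $A'$ are the vertices of color $\gamma+1$. By the observation, these two sets are completely joined.

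(c) Each color present in the set excludes one hub. Thus four vertices are possible only with two nonadjacent vertices of the same color, which must be some $a_z$ and $a'_z$. The $(+,-)$-edges at these two vertices require exactly the hubs $h_{c(z)-1}$ and $h_{c(z)+1}$. ∎

Let $Q$ be a simple cubic graph with $m$ edges, each given a direction. We call its vertices *nodes*. There are $2m/3$ of them, and $m\ge6$. Put

$$L=(mp)^m .$$

A *network* on $Q$ is a bidirected graph built as follows, where all edges outside switches are $(+,+)$-edges.

- Each node $u$ has a *junction* $A_u$, which is a clique with one vertex for each value.
- Each edge $e$ has a *wire*, with cliques $A_{e,1},\dots,A_{e,L}$, each having one vertex for each value. For odd $i$, the cliques $A=A_{e,i}$ and $A'=A_{e,i+1}$ and three new hubs form a switch. The $L/2$ switches use $c_1,\dots,c_p$ in cyclic order. For even $i<L$, a vertex of $A_{e,i}$ and a vertex of $A_{e,i+1}$ are adjacent if and only if their values differ.
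- If $e$ is directed from $u$ to $v$, there are arbitrary sets of edges between $A_u$ and $A_{e,1}$, and between $A_{e,L}$ and $A_v$.

A hub has neighbors only in its own switch, so every network is canonical. **We define $\mathcal C$ as the class of $K_{1,4}$-free graphs that are isomorphic to an induced subgraph of the underlying graph of some network**, for any $b$ and $Q$. This class is hereditary.

On a wire, the vertices of $A_{e,i}$ have *position* $i$, and the hubs between $A_{e,i}$ and $A_{e,i+1}$ have position $i+\frac12$. We will use two facts.

(P1) Adjacent vertices of a wire differ in position by at most one. For an integer $i$, every edge of the wire from a position $\le i$ to a position $>i$ has an end in $A_{e,i}$.

(P2) For an integer $\pi$, a stable set has at most 15 vertices at the positions in $[\pi-4,\pi+4]$ of a wire, since these positions meet at most five switches.

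The *tree-independence number* $\tau(F)$ of a graph $F$ is the least $\kappa$ such that $F$ has a tree decomposition in which no bag contains a stable set of more than $\kappa$ vertices.

**Lemma 2.3.** *Let $F$ be an $n$-vertex induced subgraph of the underlying graph of a network. Then $\tau(F)\le m+6$. If $n<L$, or if $F$ meets at most two junctions, then $\tau(F)\le6$.*

*Proof.* Call the junctions and the switches *blocks*. They are the vertices of a subdivision of $Q$, and each edge of the network lies in one block or joins adjacent blocks. A cycle of this subdivision has more than $L$ blocks, including at least three junctions. Under either hypothesis of the second assertion, the blocks meeting $F$ therefore induce a forest. Root its trees, and take as a bag the vertices of $F$ in a block and in its parent. A stable set has at most three vertices in a block, so $\tau(F)\le6$. For the first assertion, decompose $F$ without its junction vertices, and then add these vertices to every bag. ∎

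## 3 A basic idea for exchanging stable sets

Take values $z^0,z^1,z^2$ of colors $0,1,2$ in a switch. The three pairs $\{a_{z^j},a'_{z^j}\}$ are stable, and so are the three shifted pairs $\{a_{z^j},a'_{z^{j+1}}\}$, where $j\in\mathbb Z_3$. The two triples cover the same six vertices, and none of the pairs can be enlarged by a hub. So for the MWSSP, the two triples have the same total weight, whatever the weights are.

For the GSSP they do not. A pair of the first kind forces two hubs into a solution, whereas the two vertices of a shifted pair force the same hub. Hence the GSSP can make a wire carry any value faithfully, while in the MWSSP three stable sets carrying different values can always be rotated. We now make the second statement precise.

Fix a wire and write $A_i$ for $A_{e,i}$. For stable sets $T,T'$ of the network and an integer $1\le i<L$, we write $T\rhd_iT'$ if no vertex of $T\cap A_i$ has a neighbor in $T'$ at a position $>i$ of this wire. By (P1), the part of $T$ up to position $i$ can then be continued by the part of $T'$ after position $i$.

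We say that $T$ is *straight* on an interval $J$ of positions, with value $z$, if it contains the vertex of value $z$ in $A_i$ for every integer $i\in J$. A *break* of $T$ at position $i$ is one of the following:

- the pair $(i,\emptyset)$, if $T\cap A_i=\emptyset$;
- the pair $(i,\gamma)$, if $i$ is odd and $T$ contains a vertex of color $\gamma$ in $A_i$ and a vertex of color $\gamma+1$ in $A_{i+1}$.

On an interval consisting of whole switches, $T$ is straight if and only if it has no break. In that case it contains no hub there, by Lemma 2.2(b).

A *window* is the interval occupied by $p$ consecutive switches. It uses every coloring and has $2p+3p=5p$ possible breaks. The *type* of $T$ in a window is its value if $T$ is straight there, and otherwise its first break there.

**Lemma 3.1.** *Let $T,T',T_0,T_1,T_2$ be stable sets and $J$ a window.*

(a) *If $T$ and $T'$ have a common break at position $i<L$, then $T\rhd_iT'$.*

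(b) *If $T$ and $T'$ are straight on $J$ with the same value, then $T\rhd_iT'$ for every odd $i\in J$.*

(c) *If $T_0,T_1,T_2$ are straight on $J$ with distinct values, then there is an odd $i\in J$ with $T_j\rhd_iT_{j+1}$ for all $j\in\mathbb Z_3$. There is also an odd $i\in J$ with $T_{j+1}\rhd_iT_j$ for all $j\in\mathbb Z_3$.*

*Proof.* A break $(i,\emptyset)$ gives (a) trivially. In all other cases $i$ is odd, and the sets concerned contain no hub at position $i+\frac12$, by Lemma 2.2(b). So we need only compare a vertex of $A_i$ with a vertex of $A_{i+1}$. In (a) their colors are $\gamma$ and $\gamma+1$, and in (b) their values agree. In both cases they are nonadjacent. For (c), use Lemma 2.1 to choose a switch of $J$ in which the value of $T_j$ has color $j$. Interchanging $T_1$ and $T_2$ gives the last assertion. ∎

## 4 Finding a maximum weight stable set

Let $F$ be an $n$-vertex induced subgraph of the underlying graph of some network. The network is not given to us. We may assume that $F$ is connected and that the weights are integers. Number the vertices from 1 to $n$ and replace $w_j$ by $2^nw_j+2^{j-1}$. Then distinct vertex sets have distinct weights, and the unique optimal stable set $S^*$ is also optimal for the original weights.

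**Lemma 4.1 ([4, Theorem 1.1]).** *Given an $n$-vertex graph $F$ and an integer $\kappa$, one can in time $2^{O(\kappa^2)}n^{O(\kappa)}$ either conclude that $\tau(F)>\kappa$, or find a tree decomposition in which no bag contains a stable set of more than $8\kappa$ vertices.*

On such a decomposition, dynamic programming solves the MWSSP in $n^{O(\kappa)}$ operations [5]. Taking $\kappa=6$, we get a polynomial time *subroutine* which either solves the MWSSP or fails, and which fails only on graphs with $\tau>6$. If it succeeds on $F$, we are done. By Lemma 2.3, we may therefore assume

$$n\ge L=(mp)^m. \tag{1}$$

For $U\subseteq V(F)$, let $\partial U$ be the set of vertices of $U$ with a neighbor in $V(F)\setminus U$. A stable set $T\subseteq U$ is *locally optimal in $U$* if no heavier stable subset of $U$ has the same intersection with $\partial U$. The set $S^*\cap U$ is locally optimal in $U$, since otherwise we could improve $S^*$.

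A *layout* consists of a simple cubic graph on nodes $1,\dots,r$ and a partition $V_1,\dots,V_r$ of $V(F)$, with empty parts allowed, such that each edge of $F$ lies within a part or joins the parts of adjacent nodes. For an edge $e=uv$ of the cubic graph, let $R_e=V_u\cup V_v$, and let $B_e$ be the set of ends of the edges of $F$ between $V_u$ and $V_v$. Put $U_k=V_1\cup\dots\cup V_k$. For a given layout, our algorithm is as follows.

(0) Reject the layout if some $B_e$ contains a stable set of 16 vertices.

(1) For each $e$, compute the family $\mathcal L_e$ of locally optimal sets in $R_e$, using one call of the subroutine for each stable subset of $\partial R_e$. Reject the layout if a call fails. For each node $u$, put
$$\mathcal P_u=\bigcap_{e\ni u}\{T\cap V_u\mid T\in\mathcal L_e\}.$$

(2) Put $\mathcal T_0=\{\emptyset\}$. For $k=1,\dots,r$, do the following.

- Form the *candidates*, that is, the stable sets $S\cup Y$ with $S\in\mathcal T_{k-1}$ and $Y\in\mathcal P_k$.
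- Delete every candidate $S$ for which there are a candidate $S'$ and a stable set $S''\subseteq S\cup S'$ with $w(S'')>w(S)$ and $S''\cap\partial U_k=S\cap\partial U_k$.
- Let $\mathcal T_k$ consist of the remaining candidates. Reject the layout if $|\mathcal T_k|>n^4$.

(3) Output the heaviest member of $\mathcal T_r$.

**Lemma 4.2.** *For every layout, the algorithm takes polynomial time and either rejects the layout or outputs $S^*$.*

*Proof.* The set $\partial R_e$ is covered by four sets $B_f$. After step (0), it therefore has at most $(n+1)^{60}$ stable subsets. So step (1) takes polynomial time, and there are polynomially many candidates at each stage. For given $S$ and $S'$, the deletion test is an MWSSP on an induced subgraph of the bipartite graph $F[S\cup S']$, and is solved by a minimum cut.

We have $S^*\cap R_e\in\mathcal L_e$ for all $e$, and hence $S^*\cap V_u\in\mathcal P_u$ for all $u$. By induction, $S^*\cap U_k$ is a candidate at stage $k$. It is not deleted, because it is locally optimal in $U_k$. Thus $S^*\in\mathcal T_r$. ∎

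**Theorem 4.3.** *The MWSSP is polynomially solvable for induced subgraphs of underlying graphs of networks, given only the graph and the weights. In particular, it is polynomially solvable on $\mathcal C$.*

The rest of this section proves the theorem, by showing how to find a layout that is not rejected. Fix a network containing $F$, with cubic graph $Q$ on nodes $1,\dots,r$. A layout on $Q$ is *aligned* if $A_u\cap V(F)\subseteq V_u$ for every node $u$, and each edge $e$, directed from $u$ to $v$, has an integer $\pi_e\in[L/4,3L/4]$ with the following property. The vertices of $F$ on the wire $e$ belong

- to $V_u$ if their position is less than $\pi_e-3$,
- to $V_v$ if their position is greater than $\pi_e+3$, and
- to $V_u\cup V_v$ in any case.

Since $Q$ is simple, (P1) then shows that $B_e$ lies on the wire $e$, at positions in $[\pi_e-4,\pi_e+4]$.

**Lemma 4.4.** *Given $F$, we can list in polynomial time a family of layouts which contains an aligned one.*

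*Proof.* We try all $m\ge6$ divisible by 3 and all $p$ divisible by 36 that satisfy (1). For each pair, put $\rho=L/8$, which is a multiple of 4. Greedily choose a maximal set $Z\subseteq V(F)$ whose pairwise distances in $F$ exceed $\rho$.

For the correct pair, we claim that $|Z|\le64m$. If $|Z|\ge2$, take for each vertex of $Z$ the first $\rho/2$ vertices of a shortest path to another vertex of $Z$. These paths are induced and disjoint, and no edge joins two of them. Together they contain a stable set of $|Z|L/32$ vertices. A stable set of the network has at most $3mL/2+2m/3\le2mL$ vertices, which proves the claim. We discard the pair if $|Z|>64m$.

Consider each $Z'\subseteq Z$ with $|Z'|\le m$ such that the balls of radius two in $F$ around its vertices are disjoint, and deleting them leaves at most $15m$ components. Assign these balls and components to the $2m/3$ nodes in every possible way. Combine each resulting partition with every simple cubic graph on the nodes, and keep the combinations that are layouts. There are at most $2^{64m}m^{16m}m^{2m}=L^{O(1)}$ combinations, which is polynomial in $n$.

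It remains to exhibit an aligned layout in this list. For each edge $e$ we define $\pi_e$ and a set $C_e$. If $A_{e,L/2}$ misses $F$, put $\pi_e=L/2$ and $C_e=\emptyset$. Otherwise some $x_e\in Z$ is within distance $\rho$ of $A_{e,L/2}\cap V(F)$. By (P1), $x_e$ lies on the wire $e$, at a position within $\rho$ of $L/2$. If $x_e$ is not a hub, let $\pi_e$ be its position. If it is a hub, let $\pi_e$ be the position of one of its neighbors in $F$, which exists because $F$ is connected. Let $C_e$ be the ball of radius two around $x_e$.

In all cases, $\pi_e\in[L/4,3L/4]$, the set $C_e$ contains $A_{e,\pi_e}\cap V(F)$, and $C_e$ lies at positions in $[\pi_e-3,\pi_e+3]$. Put $C=\bigcup_eC_e$. If $C=\emptyset$, then $F-C$ has one component. Otherwise each component of $F-C$ has a vertex adjacent to $C$. Choosing one such vertex per component gives a stable set, so there are at most $15m$ components by (P2).

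Deleting all the cliques $A_{e,\pi_e}$ splits the network into one piece for each junction, with no edges between the pieces. Each component of $F-C$ lies in one piece, and we assign it to the corresponding node. We assign $C_e$ to either end of $e$. This gives an aligned layout in our list. ∎

From now on the layout is aligned. On each wire $e$, choose three consecutive windows $J_e^-,J_e^0,J_e^+$, in increasing order, such that $J_e^0\supseteq[\pi_e-4,\pi_e+4]$. They stay away from the ends of the wire, since $L/4>4p+1$. We call the interval spanned by them the *zone* of $e$. If $e$ is directed from $u$ to $v$, then the vertices of $F$ in $J_e^-$ belong to $V_u$, and those in $J_e^+$ belong to $V_v$. A member of $\mathcal L_e$ is *exceptional* if it is not straight on the zone.

**Lemma 4.5.** *The exceptional members of $\mathcal L_e$ have at most $400p^3$ distinct intersections with $B_e$.*

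*Proof.* Let $i<i'$ be integer positions in the zone, and let $M$ be the set of vertices of $F$ on this wire with positions in $(i,i']$. Then $M\subseteq R_e\setminus\partial R_e$. Suppose that sets $T_j\in\mathcal L_e$ and a permutation $\varphi$ of their indices satisfy

$$T_j\rhd_iT_{\varphi(j)}\quad\text{and}\quad T_{\varphi(j)}\rhd_{i'}T_j\qquad\text{for all } j. \tag{2}$$

The set $T_j'=(T_j\setminus M)\cup(T_{\varphi(j)}\cap M)$ is stable and agrees with $T_j$ on $\partial R_e$, so $w(T'_j)\le w(T_j)$. Since $\sum_jw(T'_j)=\sum_jw(T_j)$, equality holds for every $j$. Distinct sets have distinct weights, and hence

$$T_j\cap M=T_{\varphi(j)}\cap M\qquad\text{for all } j. \tag{3}$$

We apply this twice. First let two members of $\mathcal L_e$ have the same type in $J^-_e$ and the same type in $J_e^+$. By Lemma 3.1(a) and (b), their transposition satisfies (2) for some $i\in J_e^-$ and $i'\in J_e^+$. By (3), they agree on $B_e$. Thus the pair of types determines the intersection with $B_e$.

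Next fix a break $\beta$ in the zone. We claim that at most two values occur as types in $J_e^+$ among the members of $\mathcal L_e$ having the break $\beta$. Suppose that $T_0,T_1,T_2$ have this break and are straight on $J_e^+$ with distinct values. Then the position $i$ of $\beta$ precedes $J_e^+$. By Lemma 3.1(a) and (c), condition (2) holds for $\varphi(j)=j-1$ and some odd $i'\in J_e^+$. The three sets differ on $A_{e,i'}$, which contradicts (3).

The same claim holds for $J_e^-$. Here we let $i'$ be the position of $\beta$, take $\varphi(j)=j+1$, and obtain an odd $i\in J_e^-$ from Lemma 3.1(c). The three sets then differ on $A_{e,i+1}$, again contradicting (3).

Every exceptional member has one of the $15p$ possible breaks of the zone. For each break, at most $(5p+2)^2$ pairs of types occur. Finally, $15p(5p+2)^2\le400p^3$ because $p\ge36$. ∎

The remaining members of $\mathcal L_e$ may carry many different values, and a table $\mathcal T_k$ involves many wires. The next lemma deals with all these wires at once. Recall that a *sunflower* is a family of sets in which any element belonging to two members belongs to all. Erdős and Rado [6] proved that, for $d\ge1$, any family of more than $d!\,(t-1)^d$ distinct $d$-element sets contains a sunflower with $t$ members.

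**Lemma 4.6.** *An aligned layout is not rejected.*

*Proof.* Step (0) does not reject it, by (P2). Step (1) does not reject it, by Lemma 2.3, because $R_e$ meets at most two junctions. By (1), it suffices to show that $|\mathcal T_k|\le L^4$ for every $k$.

Let $\delta$ be the set of edges of $Q$ with exactly one end in $\{1,\dots,k\}$. We call this end the *inner* end. For $S\in\mathcal T_k$ and $e\in\delta$, we call $S\cap B_e$ the *trace* of $S$ on $e$. We have $\partial U_k=\bigcup_{e\in\delta}(B_e\cap U_k)$. If two candidates have the same traces on all edges of $\delta$, the lighter one is deleted. Hence the members of $\mathcal T_k$ give distinct sets

$$\{(e,S\cap B_e)\mid e\in\delta\}. \tag{4}$$

In particular, we may assume $\delta\ne\emptyset$.

Let $e\in\delta$ have inner end $u$, and let $J_e$ be the one of $J_e^-,J_e^+$ on the side of $u$. Call a trace on $e$ *exceptional* if it equals $T\cap B_e\cap V_u$ for some exceptional $T\in\mathcal L_e$. There are at most $400p^3$ such traces by Lemma 4.5.

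Every $S\in\mathcal T_k$ agrees on $V_u$ with some $T\in\mathcal L_e$. If the trace of $S$ on $e$ is not exceptional, then $T$ is straight on the zone, say with value $z$. So $S$ is straight on $J_e$ with value $z$, and its trace consists of the vertices of value $z$ in $B_e\cap V_u$. Distinct non-exceptional traces therefore give distinct values.

Suppose that $|\mathcal T_k|>L^4$, and put $t=400p^3m+3$. Since $m^2p\ge1296$, we have $m!\,(t-1)^m\le(mp)^{4m}=L^4$. As $|\delta|\le m$, the sets (4) contain a sunflower with $t$ members. On each edge of $\delta$, the traces of these members are either all equal or pairwise distinct. Let $\delta'$ be the set of edges of the second kind, which is nonempty.

At most $400p^3m$ members of the sunflower have an exceptional trace on an edge of $\delta'$. Choose three other members $S_0,S_1,S_2$. For every $e\in\delta'$, they are straight on $J_e$ with distinct values. We apply Lemma 3.1(c) separately to each $e\in\delta'$.

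- If $J_e=J_e^-$, choose an odd $i_e\in J_e$ with $S_{j-1}\rhd_{i_e}S_j$ for all $j\in\mathbb Z_3$. Let $O_e$ consist of the vertices of $U_k$ on this wire with positions $>i_e$.
- If $J_e=J_e^+$, choose an odd $i_e\in J_e$ with $S_j\rhd_{i_e}S_{j-1}$ for all $j\in\mathbb Z_3$. Let $O_e$ consist of the vertices of $U_k$ on this wire with positions $\le i_e$.

Put $O=\bigcup_{e\in\delta'}O_e$ and

$$S'_j=(S_{j-1}\setminus O)\cup(S_j\cap O)\qquad(j\in\mathbb Z_3).$$

The junction at the other end of each $e\in\delta'$ is disjoint from $U_k$. So every edge between $O$ and $U_k\setminus O$ goes from a position $\le i_e$ to a position $>i_e$ of some wire $e\in\delta'$. By the choice of the $i_e$, each $S_j'$ is stable.

Moreover, $S_j'$ has the same traces as $S_j$. For $e\in\delta'$ this holds because $B_e\cap U_k\subseteq O$, and on the other edges of $\delta$ the three sets have equal traces. Also $S_j'\ne S_j$, since for $e\in\delta'$ they have different values in one of $A_{e,i_e}$ and $A_{e,i_e+1}$.

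Now $\sum_jw(S_j')=\sum_jw(S_j)$, and distinct sets have distinct weights. Hence $w(S_j')>w(S_j)$ for some $j$. Since $S_j'\subseteq S_j\cup S_{j-1}$, step (2) deletes $S_j$, a contradiction. ∎

*Proof of Theorem 4.3.* If the subroutine fails on $F$, run the algorithm on every layout listed by Lemma 4.4. By Lemma 4.6, at least one of them is not rejected. By Lemma 4.2, any such run returns $S^*$, and the total time is polynomial. ∎

## 5 Hardness of the GSSP

A *binary constraint system* over $D=\{0,1\}^b$ has variables with values in $D$ and $\ell\ge1$ constraints. Each constraint requires an ordered pair of distinct variables to lie in a given relation $R\subseteq D\times D$. We assume that every variable occurs in a constraint.

**Lemma 5.1.** *From a binary constraint system with $\ell$ constraints, we can construct a network $G$ with $m=9\ell$ and at most $2^{b+1}mL$ vertices, in time polynomial in this bound, such that $\underline G\in\mathcal C$ and the following are equivalent:*

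(a) *the system is satisfiable;*

(b) *$G$ has a solution with at least $2m/3+2mL$ vertices;*

(c) *some set of at least $2m/3+2mL$ vertices spans no $(+,+)$-edge of $G$.*

*Proof.* Take three copies of every constraint. For each copy, create one node for each of its two variables, and a *constraint edge* directed from the node of the first variable to that of the second. Every variable now has at least three nodes, and we connect them in a directed cycle. This gives a simple cubic graph $Q$ with $9\ell$ edges.

Fix a linear order on $D$. For an edge $e$ from $u$ to $v$, we specify the nonadjacent pairs at the two ends of its wire. Here $z$ is the value of a junction vertex, and $y$ is the value of a wire vertex.

| | between $A_u$ and $A_{e,1}$ | between $A_{e,L}$ and $A_v$ |
|---|---|---|
| cycle edge | $z\le y$ | $y\le z$ |
| constraint edge with relation $R$ | $z=y$ | $(y,z)\in R$ |

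This defines $G$. It has $2^b(2m/3+mL)+3mL/2\le2^{b+1}mL$ vertices.

We check that no vertex has four pairwise nonadjacent neighbors. The neighbors of a hub lie in two cliques. Any other vertex of a wire has at most two pairwise nonadjacent neighbors in its switch, by Lemma 2.2(b), and its remaining neighbors lie in one clique.

The neighbors of a junction vertex of value $z$ lie in four cliques. Four pairwise nonadjacent neighbors would include one in the junction, one on the incoming cycle wire and one on the outgoing cycle wire. Let their values be $z'$, $y$ and $y'$, respectively. The table gives $z<y\le z'\le y'<z$, which is impossible. Thus $\underline G\in\mathcal C$.

Assume (a). In each junction choose the value of its variable, and throughout each wire choose the value at its tail. Add two hubs to each switch as in Lemma 2.2(c). This gives a solution with $2m/3+4\cdot mL/2$ vertices, so (b) holds. Clearly (b) implies (c).

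Let $X$ be as in (c). It has at most one vertex in each junction and at most four in each switch, so all these bounds are attained. By Lemma 2.2(c) and the edges between consecutive switches, $X$ is straight along every wire. Around the cycle of a variable the chosen values never decrease, so they are all equal. Assign this common value to the variable. The wires of the constraint edges show that all constraints are satisfied. ∎

We can now prove the main theorem.

**Theorem 5.2.** *The hereditary class $\mathcal C$ consists of $K_{1,4}$-free graphs and has the following properties, where $n$ denotes the number of vertices.*

(a) *The MWSSP is polynomially solvable on $\mathcal C$.*

(b) *Unless FPT = W[1], the GSSP over $\mathcal C$ is not polynomially solvable, even for canonical bidirected graphs with unit weights.*

(c) *Under ETH, the problem in* (b) *cannot be solved in time $n^{o(\log n/(\log\log n)^2)}$.*

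(d) *The GSSP over $\mathcal C$ can be solved in $n^{O(\log n/\log\log n)}$ arithmetic operations.*

*Proof.* Part (a) is contained in Theorem 4.3.

(b) Deciding whether a graph on $\nu$ vertices has a clique of size $k\ge2$ is W[1]-complete with parameter $k$ (see [3]). Encode its vertices by distinct values, with $b=\max\{2,\lceil\log_2\nu\rceil\}$. Take $k$ variables and $\ell=\binom k2$ constraints, each requiring two variables to encode adjacent vertices. Then $m=9\ell$ depends only on $k$, and

$$L\le(18m)^m\,b^{2m}\le(18m)^m\,(2m)!\,\exp(b).$$

So Lemma 5.1 produces an equivalent unit weight instance on a canonical graph in time $f(k)\nu^{O(1)}$, for a computable function $f$. A polynomial time algorithm for these instances would give FPT = W[1].

(c) Consider formulas in conjunctive normal form with at most $\nu$ variables and at most $\nu$ clauses, where each clause has at most three literals and each variable has at most three occurrences. By the sparsification lemma [7] and the usual splitting of variables, ETH excludes a $2^{o(\nu)}$ time algorithm for their satisfiability.

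Let $k=\Theta(\sqrt\nu/\log\nu)$ be a power of two, and put $s=\lceil\nu/k\rceil$. Divide the variables into $k$ groups and the clauses into $k$ groups, each of size at most $s$. The occurrences form a bipartite multigraph on these groups with degrees at most $3s$. By König's theorem, they split into $3s$ matchings.

The Beneš graph has $k$ inputs, $k$ outputs and $O(k\log k)$ vertices and edges. Every matching from its inputs to its outputs can be routed along vertex-disjoint paths, in polynomial time ([1]; see [9, Section 3.2]). Place the variable groups at the inputs and the clause groups at the outputs, and route each of the $3s$ matchings.

Give each vertex of this graph a variable with $b=3s$ bits. Its $j$-th bit is the truth value of the variable in the occurrence from the $j$-th matching that is routed through this vertex, if there is one. For each edge, a constraint requires its ends to agree on the bits of the occurrences routed along it. At an input, the incident constraints also require that occurrences of the same variable have the same bit. At an output, they also require that the clauses of its group are satisfied. The resulting system is satisfiable if and only if the formula is.

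Lemma 5.1 gives an instance with $m=O(k\log k)$ and

$$\log n=O(b+m\log(mp))=O(\nu/k+k\log^2\nu)=O(\sqrt\nu\log\nu).$$

The construction takes time $2^{o(\nu)}$. An algorithm as in (c) would then take time $2^{o((\log n/\log\log n)^2)}=2^{o(\nu)}$, contradicting ETH.

(d) Let $G$ be any simple and transitive bidirected graph with $\underline G\in\mathcal C$. By Lemma 2.3, either $\tau(\underline G)\le6$, or $m^m\le L\le n$ and $\tau(\underline G)\le m+6$. Thus $\tau(\underline G)\le\kappa$ for some $\kappa=O(\log n/\log\log n)$. Lemma 4.1 gives, in time $n^{O(\kappa)}$, a tree decomposition whose bags contain $n^{O(\kappa)}$ stable sets each.

Each bag induces a simple and transitive bidirected graph. By [13, Section 2], its solutions correspond bijectively to its stable sets, and the correspondence is computable in polynomial time. So we can list the solutions of all bags in time $n^{O(\kappa)}$. Each constraint of the GSSP has both its variables in some bag. Dynamic programming over the decomposition, with these lists as states, finds an optimal solution. ∎

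The construction also has a consequence for undirected graphs alone. For a hereditary class, it suffices to solve the MWSSP on the members without a clique cutset [18]. Call two distinct nonadjacent vertices *comparable* if the neighborhood of one contains that of the other. Unless FPT = W[1], there is no analogous reduction to the members without comparable vertices.

**Corollary 5.3.** *There is a hereditary class $\mathcal D$ such that the MWSSP is polynomially solvable on the members of $\mathcal D$ without comparable vertices, whereas a maximum cardinality stable set cannot be found in polynomial time on $\mathcal D$ unless FPT = W[1].*

*Proof.* For each network $G$ of Lemma 5.1, let $H$ be the undirected graph on the same vertices formed by the $(+,+)$-edges. Let $\mathcal D$ consist of the induced subgraphs of these graphs $H$. Hardness follows from Lemma 5.1(c), as in the proof of Theorem 5.2(b).

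The ends of a $(+,-)$-edge of $G$ are nonadjacent in $H$. By transitivity, they are comparable in every induced subgraph of $H$ containing both. Hence an induced subgraph of $H$ without comparable vertices is also an induced subgraph of $\underline G$, and Theorem 4.3 applies to it. ∎
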